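# Shrinking the Congruence Closure Model by a Constant Factor Is NP-Hard Even When Two Elements Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMT-based finite model finders minimize a model of their ground constraints before instantiating quantifiers over it. Exact minimization is NP-hard, so one may hope to settle for a model that is merely small. We show that no polynomial-time method can guarantee this unless P = NP. Consider ground equalities and disequalities over uninterpreted functions, with total length $n$ and $N$ congruence classes. It is NP-hard to distinguish those that have a two-element model from those whose models all have $(1-o(1))N$ elements or more. It is also NP-hard to distinguish three elements from $n/9$. Both results hold with constants, one binary function symbol and one disequality. In the second result three cannot be lowered to two unless P = NP: when two elements suffice, we find a model of size $O(n/\sqrt{\log n})$ in polynomial time. This bound is optimal up to the exponent of the logarithm unless NP has subexponential algorithms.

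## 1 Introduction

Reynolds, Tinelli and Barrett [14] integrate finite model finding into SMT solvers by means of the theory FCC. This theory extends equality with uninterpreted functions (EUF) by constraints $\mathsf{card}_{\mathsf S,k}$, which limit a sort $\mathsf S$ to $k$ elements. Their solver starts from the congruence closure of the current literals and searches for a way to merge its classes until at most $k$ remain. Small domains matter because a quantified formula with $j$ variables has $k^j$ instances.

The search is expensive, since FCC contains graph coloring and is NP-complete [14]. Coloring also suggests a way around it. Two-colorable graphs are easy to color, and for each fixed $k$, a $k$-colorable graph on $N$ vertices can be colored with $O(N^{1-1/(k-1)})$ colors in polynomial time [15]. A similar guarantee for FCC would let a solver discard most congruence classes cheaply whenever a very small model exists. That is the case of practical interest: few of the models found for the industrial benchmarks of [14] needed a sort with more than four elements.

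We show that a single binary function symbol rules out such a guarantee. Let $M$ be a satisfiable set of ground EUF literals over one sort, with length $n$ and $N$ congruence classes. Let $\mu(M)$ be the size of its smallest model. Congruence closure gives $\mu(M)\le N\le n$. We prove the following.

1. For all constants $c,\varepsilon>0$, it is NP-hard to distinguish $\mu(M)\le2$ from $\mu(M)\ge\max\{N-N/\log^cN,\ n^{1-\varepsilon}\}$ (Theorem 1).
2. It is NP-hard to distinguish $\mu(M)\le3$ from $\mu(M)\ge n/9$ (Theorem 2).
3. If $\mu(M)\le2$, a model of size $O(n/\sqrt{\log n})$ can be found in polynomial time (Theorem 3).
4. Unless NP has subexponential algorithms, there is a $c$ for which no polynomial-time algorithm distinguishes $\mu(M)\le2$ from $\mu(M)\ge n/\log^cn$ (Theorem 4).

All reductions are deterministic. The first two rest on two components: (i) an encoding in which merging terms eliminates candidate labels of a constraint problem, and (ii) a family of matrices that prevents different parts of the encoding from sharing many domain elements.

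Sections 2 and 3 cover earlier work and notation. Sections 4 and 5 develop the two components, and Section 6 combines them. Section 7 proves the last two results.

## 2 Related Work

The reduction in [14] transfers every hardness result for graph coloring to $\mu$. In particular, distinguishing $N^\varepsilon$ from $N^{1-\varepsilon}$ is NP-hard [16], and a recent preprint [12] reports hardness of three colors versus any constant. Hypergraph coloring transfers as well, by writing an edge $\{x,y,z\}$ as $f(x,y)\not\approx f(y,z)$ with a fresh $f$. This gives hardness of two elements versus any constant [6]. Coloring cannot give our bounds, because a colorable instance of length $n$ never needs more than $O(\sqrt n)$ colors.

The closest earlier result we know concerns the smallest deterministic automaton consistent with a sample, a problem that can be written with ground literals over unary symbols. Improving on Pitt and Warmuth [13], Chalermsook, Laekhanukit and Nanongkai [5] proved a gap of $n^\varepsilon$ versus $n^{1-\varepsilon}$. Theorem 2 moves the lower end of this gap to three and the upper end to a constant fraction of $n$. It uses a binary symbol and many constants, so it improves the bound for EUF but makes no claim about automata.

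Several of our tools are borrowed. Simulating monotone reasoning by ground equations goes back to Kozen [11]. Our row constants play the role of the long code [2]. We use pairwise independent hashing [4], the usual moment bound for limited independence [3], and fingerprints modulo primes [10]. Lemma 5 is a gap statement about lists of labels, in the spirit of Barto and Kozik [1]. The matrices of Section 5 have a form of robust asymmetry, a notion studied for graphs by Goldreich and Wigderson [9]. The only deep result we use is the hardness of label cover due to Dinur and Steurer [7].

## 3 Preliminaries

We work with one uninterpreted sort $\mathsf S$. Throughout, $M$ is a finite non-empty set of literals $s\approx t$ and $s\not\approx t$ over ground terms. Its *length* $n$ is the number of occurrences of constant and function symbols in it. We write $N$ for the number of classes in the congruence closure of $M$ on its subterms. We write $\mu(M)$ for the least size of a model, or $\infty$ if there is none. Thus $M\cup\{\mathsf{card}_{\mathsf S,k}\}$ is FCC-satisfiable exactly when $\mu(M)\le k$. Congruence closure decides in polynomial time whether $M$ is satisfiable and, if so, yields a model of size $N$.

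Logarithms are binary and $[k]=\{1,\dots,k\}$. In gap problems, inputs are assumed long enough for the two cases to be disjoint.

We call $M$ *simple* if it has exactly one disequality and its only symbol other than constants is a binary symbol $\ominus$.

**Example 1.** Let $t_0$ be a constant $0$, let $t_{i+1}=t_i\ominus0$, and let $K$ be prime. The set $\{t_K\approx0,\ t_1\not\approx0\}$ is simple and satisfiable. In any model, the orbit of $0$ under $x\mapsto x\ominus0$ has length $K$. Hence $\mu=N=K$, while $n=2K+6$. ∎

A *label cover* instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a partial map $\pi_u:\Sigma\to\Sigma$ for each edge $u=(v,w)$. A labeling of the vertices satisfies $u$ if $\pi_u$ sends the label of $v$ to the label of $w$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Proposition 1** ([7, Corollary 1.4]). *For every constant $\alpha>0$, given a label cover instance of size $s$ with $|\Sigma|\le s$, it is NP-hard to distinguish value $1$ from value at most $(\log s)^{-\alpha}$.*

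## 4 Encoding List Systems in EUF

A set of literals cannot express a disjunction directly. It can, however, record which alternatives have been eliminated, and become inconsistent when none is left. This section builds such an encoding and then ties the size of a model to the number of alternatives that remain.

### 4.1 List Systems

**Definition 1 (List system).** A *list system* $\mathcal L$ consists of

- a finite set $P$ of *atoms* with a distinguished atom $\top$,
- *rules* $p\to q_1\vee\dots\vee q_j$ over $P$, where $j\ge0$, and
- non-empty *groups* $X_1,\dots,X_g\subseteq P$, which may overlap or repeat.

A set $A\subseteq P$ is *closed* if $\top\in A$ and every rule with $p\in A$ has some $q_i\in A$. It is *exact* if it is closed and meets each group in exactly one atom. The size $|\mathcal L|$ is $|P|$ plus the number of occurrences of atoms in rules and groups.

We treat atoms as constants and add a constant $0$. The simple set $E(\mathcal L)$ consists of $\top\not\approx0$ together with the equations

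$$p\ominus0\approx p\qquad\text{and}\qquad(\cdots(p\ominus q_1)\ominus\cdots)\ominus q_j\approx0,$$

the first for each atom and the second for each rule. For an atom $p$ and a further constant $e$, define the equations

$$\mathsf{test}(p,e,1):\ \ p\ominus e\approx0,\qquad\qquad\mathsf{test}(p,e,0):\ \ p\ominus e\approx p.$$

An atom is *live* in a model if its value differs from that of $0$.

**Lemma 1.**

1. *In every model of $E(\mathcal L)$, the live atoms form a closed set.*
2. *If $p$ is live in a model of $\mathsf{test}(p,e,b)$, $\mathsf{test}(p,e',b')$ and $e\approx e'$, then $b=b'$.*
3. *Let $A$ be closed. On the domain $\{0,1\}$, interpret $x\ominus y$ as $x\wedge\neg y$, the constant $0$ as $0$, and an atom as $1$ exactly if it is in $A$. This is a model of $E(\mathcal L)$. It satisfies $\mathsf{test}(p,e,b)$ if and only if $p\notin A$ or $e$ is given the value $b$.*

*Proof.* The atom $\top$ is live. If no $q_i$ of a rule is live, the left side of its equation evaluates to $p$, by repeated use of $p\ominus0\approx p$. So $p$ is not live, which gives Point 1. In Point 2, if $b\ne b'$ then $p\ominus e$ equals both $p$ and $0$. For Point 3, the equation of a rule says that $p\wedge\neg q_1\wedge\dots\wedge\neg q_j$ is false. The two tests say that $p$ implies $e$ and that $p$ implies $\neg e$. ∎

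**Example 2.** Take the rule $\top\to p\vee q$ and four constants $e_{bb'}$, with $\mathsf{test}(p,e_{bb'},b)$ and $\mathsf{test}(q,e_{bb'},b')$. If both $p$ and $q$ are live, the four constants have distinct values. Merging $e_{00}$ with $e_{01}$ eliminates $q$. Merging $e_{00}$ with $e_{11}$ eliminates both atoms and causes a conflict. ∎

### 4.2 Attaching Rows

Example 2 would need exponentially many constants for a large group. We therefore first hash each group into a few buckets.

**Lemma 2.** *Let $|P|\le2^d$ and let $\Lambda\le2^d$ be a power of two. In time $2^{O(d)}$ one can list a family $H$ of $4^d$ maps $P\to[\Lambda]$ with the following property. For every non-empty $Y\subseteq P$, the fraction of $h\in H$ with $h(Y)\ne[\Lambda]$ is at most $\Lambda^2/|Y|$.*

*Proof.* Embed $P$ in the field of order $2^d$. For each affine function on the field, take the first $\log\Lambda$ bits of its value. For a random member of this family, the images of distinct atoms are uniform and pairwise independent. By Chebyshev's inequality, $h(Y)$ misses a given bucket with probability at most $\Lambda/|Y|$. Sum over the buckets. ∎

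A *site* is a pair $(u,h)\in[g]\times H$. Each site owns two *blocks*, numbered $\gamma$ and $\gamma+1$ with $\gamma$ odd, so there are $G=2g\cdot4^d$ blocks. (The second block of a site is needed only for Theorem 2.) Suppose that each block $\gamma$ comes with a matrix $W_\gamma\in\{0,1\}^{R\times\Lambda}$ whose rows are pairwise distinct.

Extend $\mathcal L$ to a list system $\mathcal L^+$ with new atoms $q_{\gamma,a}$ and $q_{\gamma,a,\gamma',a'}$, for all blocks $\gamma\ne\gamma'$ and columns $a,a'\in[\Lambda]$. The new rules are

$$p\to q_{\gamma,h(p)}\quad\text{for each block }\gamma\text{ of a site }(u,h)\text{ and each }p\in X_u,\tag{1}$$

$$q_{\gamma,a}\to\bigvee_{a'\in[\Lambda]}q_{\gamma,a,\gamma',a'}\quad\text{for all }\gamma\ne\gamma'\text{ and all }a.\tag{2}$$

Introduce a *row constant* $e_{\gamma,i}$ for each block $\gamma$ and each $i\in[R]$. The simple set $M(\mathcal L,W)$ consists of $E(\mathcal L^+)$ and all equations

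$$\begin{aligned}
&\mathsf{test}(q_{\gamma,a},\ e_{\gamma,i},\ W_\gamma[i,a]),\\
&\mathsf{test}(q_{\gamma,a,\gamma',a'},\ e_{\gamma,i},\ W_\gamma[i,a]),\\
&\mathsf{test}(q_{\gamma,a,\gamma',a'},\ e_{\gamma',i},\ W_{\gamma'}[i,a']).
\end{aligned}$$

The set $E(\mathcal L^+)$ has length $O(G|\mathcal L|+G^2\Lambda^2)$. Each test equates its compound term with an atom or with $0$, so that term adds no class. Hence

$$n=O(G|\mathcal L|+G^2\Lambda^2R),\qquad N\le GR+O(G|\mathcal L|+G^2\Lambda^2).\tag{3}$$

**Definition 2 (Overlap).** An *overlap* of $W$ with $W'$ is a partial matching $J$ between their rows with the following property. For every column $a$ of $W$, there is a column $a'$ of $W'$ such that $W[i,a]=W'[i',a']$ for all $(i,i')\in J$.

Given a model of $M(\mathcal L,W)$, let $A$ be the set of live atoms of $P$. By Lemma 1, it is closed in $\mathcal L$. We call a site $(u,h)$ and its two blocks *full* if $h(A\cap X_u)=[\Lambda]$.

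**Lemma 3.**

1. *If $\mathcal L$ has an exact set, then $M(\mathcal L,W)$ has a model on $\{0,1\}$. In this model each site has a column $a$ such that, for both of its blocks $\gamma$ and all $i$, the value of $e_{\gamma,i}$ is $W_\gamma[i,a]$.*
2. *In any model of $M(\mathcal L,W)$, the row constants of a full block have distinct values. For distinct full blocks $\gamma$ and $\gamma'$, the pairs $(i,i')$ such that $e_{\gamma,i}$ and $e_{\gamma',i'}$ have the same value form an overlap of $W_\gamma$ with $W_{\gamma'}$.*

*Proof.* For Point 1, let $A$ be exact, with $A\cap X_u=\{p_u\}$. For a block $\gamma$ of the site $(u,h)$, put $a_\gamma=h(p_u)$. Adding all atoms $q_{\gamma,a_\gamma}$ and $q_{\gamma,a_\gamma,\gamma',a_{\gamma'}}$ to $A$ gives a closed set of $\mathcal L^+$. Apply Lemma 1(3), and give $e_{\gamma,i}$ the value $W_\gamma[i,a_\gamma]$. Then every test holds.

For Point 2, let $\gamma$ be full. By (1), every $q_{\gamma,a}$ is live. By Lemma 1(2), two row constants of $\gamma$ with the same value have identical rows, so they are the same constant. In particular, the pairs in the statement form a partial matching. By (2), for each $a$ some $q_{\gamma,a,\gamma',a'}$ is live. Applying Lemma 1(2) to this atom gives $W_\gamma[i,a]=W_{\gamma'}[i',a']$ for all those pairs. ∎

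## 5 Matrices with Small Overlaps

A full block forces $R$ distinct values, but a model might reuse these values in every block. To force nearly $GR$ values, we need all overlaps to be small. We also need few columns, so that short lists suffice to make a site full.

The idea is to give each matrix its own set of column densities. Any large set of rows then reveals which matrix it came from.

**Lemma 4.** *Fix $C\ge1$. For all sufficiently large $G$, one can construct in time $G^{O(1)}$ matrices $W_1,\dots,W_G\in\{0,1\}^{R\times\Lambda}$, where $R\ge G^C$ and $\Lambda=O(\log^{15}G)$ is a power of two, such that:*

1. *each matrix has pairwise distinct rows;*
2. *$W_\gamma$ is zero on the second half of the columns if $\gamma$ is odd, and on the first half if $\gamma$ is even;*
3. *for $\gamma\ne\gamma'$, every overlap of $W_\gamma$ with $W_{\gamma'}$ has at most $2R^{27/28}$ pairs.*

*Proof.* **Construction)** Let $m$ be the power of two with $\log G\le m<2\log G$, and put

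$$Q=m^{14},\qquad D=m^6,\qquad\Lambda=4mQ.$$

Let $t$ be the least even integer with $Q^t\ge G^C$, and put $R=Q^t\le G^CQ^2$. For large $G$ we have $m\ge64$, $t\le m$ and $1+\log R\le m^2$.

Fix a bijection between the field $\mathbb F$ of order $Q$ and $\{0,\dots,Q-1\}$. Rows are indexed by the $R$ polynomials $f$ over $\mathbb F$ of degree less than $t$. Write $\gamma-1$ in binary as $b_1\dots b_m$. The *levels* of $\gamma$ are the $m$ elements of

$$I_\gamma=\{2j-b_j:j\in[m]\}\subseteq[2m].$$

The matrix $W_\gamma$ has a *threshold column* $(\beta,z)$ for each $\beta\in I_\gamma$ and $z\in\mathbb F$. Its entry in row $f$ is $1$ exactly if $f(z)<\beta Q/(4m)$. Another $\log R$ columns hold the bits of the coefficients of $f$, which gives Point 1. These $mQ+\log R\le\Lambda/2$ columns are placed in the half allowed by Point 2. All other columns are zero.

**Tail bound)** Take $D$ distinct threshold columns of one level $\beta$, and let $X(f)$ be their sum in row $f$. For random $f$, this is a sum of $t$-wise independent bits, with mean

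$$\mathbb EX=\frac{\beta D}{4m}\in\left[\frac D{4m},\frac D2\right].$$

Expand $\mathbb E(X-\mathbb EX)^t$ as a sum over $t$-tuples of columns. A tuple in which some column occurs exactly once contributes zero. Every other tuple uses at most $t/2$ columns and contributes at most one. There are at most $D^{t/2}t^t$ such tuples. By Markov's inequality,

$$\Pr\left[|X-\mathbb EX|\ge\frac D{8m}\right]\le\left(\frac{8mt}{\sqrt D}\right)^t\le\left(\frac8m\right)^t\le m^{-t/2}=R^{-1/28}.\tag{4}$$

**Overlaps)** Let $J$ be an overlap of $W_\gamma$ with $W_{\gamma'}$, and choose $\beta\in I_\gamma\setminus I_{\gamma'}$. For each $z\in\mathbb F$, choose a column $\varphi(z)$ of $W_{\gamma'}$ that agrees with $(\beta,z)$ along $J$. Whenever a zero column is chosen, we choose the same one.

There is a set $Z\subseteq\mathbb F$ of size $D$ such that either (a) $\varphi$ is constant on $Z$, or (b) $\varphi$ maps $Z$ injectively to threshold columns of a single level $\beta'$. Indeed, if there is no set as in (a), the image of $\varphi$ has more than $Q/D=m^8$ columns. At least $m^8-m^2\ge mD$ of these are threshold columns, and they have only $m$ possible levels.

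Let $X(f)$ be the sum of the columns $(\beta,z)$ with $z\in Z$.

In case (a), $X(f)\in\{0,D\}$ for every $(f,f')\in J$. So $X(f)$ is at distance at least $D/(4m)$ from its mean.

In case (b), let $X'(f')$ be the sum of the columns in $\varphi(Z)$. Then $X(f)=X'(f')$ for every $(f,f')\in J$. Since $\beta'\ne\beta$, the means of $X$ and $X'$ differ by at least $D/(4m)$. So one of $X(f)$ and $X'(f')$ is at distance at least $D/(8m)$ from its own mean.

As $J$ is a matching, (4) gives $|J|\le2R^{27/28}$ in both cases. ∎

## 6 Hardness of Model Minimization

### 6.1 Two Elements versus Almost All Classes

**Theorem 1.** *For all constants $c,\varepsilon>0$, it is NP-hard to distinguish satisfiable simple sets $M$ with $\mu(M)\le2$ from those with*

$$\mu(M)\ge\max\{N-N/\log^cN,\ n^{1-\varepsilon}\}.$$

*Proof.* We reduce from Proposition 1 with $\alpha=2c+32$, and may assume that the size $s$ is large. Put $\lambda=\log s$.

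The list system $\mathcal L$ has the atom $\top$ and an atom $(v,\sigma)$ for each vertex $v$ and label $\sigma$. For each vertex $v$ it has the rule $\top\to\bigvee_\sigma(v,\sigma)$. For each edge $u=(v,w)$ it has the group $X_u=\{v\}\times\Sigma$ and, for all labels $\sigma$ and $\tau$, the rules

$$(v,\sigma)\to(w,\pi_u(\sigma)),\qquad\qquad(w,\tau)\to\bigvee_{\sigma:\,\pi_u(\sigma)=\tau}(v,\sigma).$$

The first rule has an empty right side if $\pi_u(\sigma)$ is undefined. We have $|\mathcal L|=O(s^2)$ and $|P|\le s^2+1$.

Let $d$ be least with $2^d>s^2$, so that $s^4\le G\le8s^5$. Take the matrices of Lemma 4 with $C=\max\{56,3/\varepsilon\}$. Then $\Lambda=O(\lambda^{15})$, so Lemma 2 applies. The set $M=M(\mathcal L,W)$ is computable in polynomial time. By (3),

$$n\le G^3R,\qquad N\le GR+G^3.\tag{5}$$

**Completeness)** A labeling that satisfies every edge gives an exact set. By Lemma 3(1), $\mu(M)\le2$.

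**Soundness)** Suppose that the value is at most $\lambda^{-\alpha}$. If $M$ is unsatisfiable, the reduction detects this by congruence closure. It then outputs instead the set of Example 1 for a large prime $K$, which falls in the second case of the theorem. Otherwise, consider any model of $M$ and its closed set $A$ of live atoms.

Label each vertex $v$ independently and uniformly from its non-empty list $\{\sigma:(v,\sigma)\in A\}$. For an edge $u=(v,w)$, the rules say that $\pi_u$ is defined on the list of $v$ and maps it onto the list of $w$. So if $|A\cap X_u|\le\ell$, the edge is satisfied with probability at least $1/\ell$. It follows that at most an $\ell\lambda^{-\alpha}$ fraction of the groups have $|A\cap X_u|\le\ell$.

Take $\ell=\lambda^{c+31}$. By Lemma 2, the fraction of sites that are not full is at most

$$\ell\lambda^{-\alpha}+\Lambda^2/\ell=O(\lambda^{-c-1}).\tag{6}$$

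Call a row constant of a full block *private* if no other row constant of a full block has its value. We have $R^{1/28}\ge G^2$. So, by Lemmas 3(2) and 4(3), the number of private constants in each full block is at least

$$R-2GR^{27/28}\ge(1-2/G)R.\tag{7}$$

Private constants have pairwise distinct values. By (6) and (7), the model has at least $(1-O(\lambda^{-c-1}))GR$ elements. By (5), this is at least $(1-O(\lambda^{-c-1}))N$. Since $\log N=O(\lambda)$, it is at least $N-N/\log^cN$ for large $s$.

Finally, a single full block gives $R$ elements. By (5), $n\le R^{1+3/C}\le R^{1+\varepsilon}$, so $R\ge n^{1-\varepsilon}$. ∎

The theorem limits both tasks of an FCC solver. Unless P = NP, no polynomial-time strategy is guaranteed to remove even one percent of the classes of a large congruence closure when two elements suffice. Under the same assumption, no sound polynomial-time check can report a conflict with $\mathsf{card}_{\mathsf S,2}$ on all sets in the second case. This applies in particular to every polynomial-time strengthening of the weak effort check of [14]. Unless NP = coNP, these conflicts do not all have polynomial-size proofs in any proof system.

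### 6.2 Three Elements versus a Constant Fraction of the Length

In the sets above, the tests make $n$ much larger than $N$. We now add a constant for each pair of rows at a site, at the cost of only two equations each. These constants account for almost all of the length. A pair of bits would normally require four elements, but Lemma 4(2) excludes the pair $(1,1)$.

**Theorem 2.** *It is NP-hard to distinguish satisfiable simple sets $M$ with $\mu(M)\le3$ from those with $\mu(M)\ge n/9$.*

*Proof.* Start from $M(\mathcal L,W)$ as in the previous proof, with $c=1$ and $C=56$, and add a constant $\star$. For each site, with blocks $\gamma$ and $\gamma+1$, and all $i,j\in[R]$, add a constant $z=z_{\gamma,i,j}$ and the equations

$$z\ominus\star\approx e_{\gamma,i},\qquad\qquad\star\ominus z\approx e_{\gamma+1,j}.$$

There are $GR^2/2$ such constants, and the two equations have total length $8$. By (5), the resulting set $M$ has length $n=(4+o(1))GR^2$. An unsatisfiable $M$ is again replaced by a set from Example 1.

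**Completeness)** Extend the model of Lemma 3(1) by an element $2$, which interprets $\star$. Define

$$0\ominus2=2\ominus1=1,\qquad\qquad2\ominus0=1\ominus2=2\ominus2=0.$$

The map $x\mapsto(x\ominus2,\,2\ominus x)$ sends $0,1,2$ to $(1,0),(0,1),(0,0)$. The values of $e_{\gamma,i}$ and $e_{\gamma+1,j}$ are $W_\gamma[i,a]$ and $W_{\gamma+1}[j,a]$ for one column $a$. By Lemma 4(2), they are not both $1$. So each $z_{\gamma,i,j}$ can be given a value that satisfies its equations.

**Soundness)** In any model, the value of $z_{\gamma,i,j}$ determines those of $e_{\gamma,i}$ and $e_{\gamma+1,j}$. Hence the constants $z_{\gamma,i,j}$ whose two row constants are private have pairwise distinct values. By (6) and (7), there are $(1-o(1))GR^2/2$ of them. This is at least $n/9$ for large $s$. ∎

## 7 Two-Element Models and the Input Length

The third element in Theorem 2 is essential unless P = NP. When two elements suffice, a model of sublinear size can be found efficiently. We first give the procedure, and then show that its saving is of the right form.

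### 7.1 A Model Construction Procedure

The procedure guesses the parts of a two-element model that are used most often. What remains is sparse enough to be merged almost at random.

An *expression* is $0$, $1$, a Boolean variable, or a negated variable. The procedure maintains an expression $[t]$ for each subterm $t$ of $M$, initially a variable $x_t$ of its own. To *impose* an equation between two different expressions is to solve it for a variable and substitute the solution everywhere. If it has no solution, the current branch is abandoned. Imposing an identity does nothing.

An *entry* is a subterm $f(t_1,\dots,t_j)$ with $j\ge1$, and its *key* is $f([t_1],\dots,[t_j])$. The *degree* of a variable is the number of argument positions, over all entries, at which it occurs in the key. There are at most $n$ entries and at most $n$ argument positions.

An entry is *unary* if its key contains exactly one variable, possibly several times. Let $y$ be the first non-constant argument of such a key. Replacing $y$ by $\Box$ and its negation by $\neg\Box$ gives the *pattern* $\kappa$ of the entry, and we write the key as $\kappa(y)$.

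Given a parameter $r$, put $\Delta=n/r$. The procedure imposes $[s]=[t]$ for each $s\approx t$ in $M$, and $[s]=\neg[t]$ for each $s\not\approx t$. It then applies the following rules until none applies.

1. If entries $t$ and $t'$ have the same key and $[t]\ne[t']$, impose $[t]=[t']$.
2. If a variable $x$ has degree above $\Delta$, branch on imposing $x=0$ or $x=1$.
3. If more than $\Delta$ entries have a pattern $\kappa$ that is not yet *assigned*, branch on assigning it one of the four unary Boolean functions $g_\kappa$.
4. If an entry $t$ has key $\kappa(y)$ with $\kappa$ assigned, and $[t]\ne g_\kappa(y)$, impose $[t]=g_\kappa(y)$.

**Theorem 3.** *Let $M$ be a set of ground literals over any one-sorted signature, with $\mu(M)\le2$, and let $r$ be an integer with $1\le r\le\sqrt n$. A model of $M$ of size $O(n/\sqrt r)$ can be found deterministically in time $8^rn^{O(1)}$. In particular, a model of size $O(n/\sqrt{\log n})$ can be found in polynomial time.*

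*Proof.* **Termination)** Rules 1, 2 and 4 eliminate a variable or end the branch. Rule 2 makes more than $\Delta$ argument positions permanently constant, so it is used at most $r$ times on a branch. A unary entry keeps its pattern until its key loses all variables. Each entry therefore has at most one pattern along a branch, and Rule 3 is also used at most $r$ times. So there are at most $2^r4^r$ branches, each taking polynomial time.

Since $\mu(M)\le2$, there is a model on $\{0,1\}$. The branch that takes its guesses from this model imposes only equations that are true in it, so it is not abandoned. Fix the final state of any branch that is not abandoned.

**Model construction)** Let $\chi$ be a coloring of the remaining variables. Take as domain $0$, $1$ and the pairs $(j,+)$ and $(j,-)$ for each color $j$. Let negation swap $0$ with $1$ and $(j,+)$ with $(j,-)$. Give a variable $x$ the value $(\chi(x),+)$, and give a term $t$ the value of $[t]$. These values respect all literals of $M$, because negation has no fixed point.

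Say that two entries *meet* if they have the same function symbol and the same argument values. A meeting is *harmless* if the entries have the same key, or are unary with the same assigned pattern. By Rules 1 and 4, the two entries then have the same value. Any other meeting is a *collision*. If there are no collisions, the entries define partial function tables, and any completion of these tables is a model of $M$.

**Counting collisions)** Color the variables independently and uniformly with $K=\lceil n/\sqrt r\rceil$ colors. Consider two entries that can collide. At each position where their keys differ, the keys must hold two distinct variables, possibly negated, and these variables must receive the same color.

If at least two different unordered pairs of variables arise in this way, the collision has probability at most $1/K^2$. There are at most $n^2$ such pairs of entries.

Otherwise, the probability is at most $1/K$, and we claim that there are at most $2n\Delta$ such pairs of entries. By Rule 2, at most $n\Delta$ pairs of entries share a variable. If the two keys share no variable, then both are unary, since only one pair of variables arises. Equality of their argument values then forces their patterns to be equal. This pattern is unassigned, since the meeting is not harmless. By Rule 3, at most $\Delta$ entries have it. This accounts for at most $n\Delta$ further pairs and proves the claim.

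The expected number of collisions is therefore at most

$$\frac{n^2}{K^2}+\frac{2n\Delta}K\le r+\frac{2n}{\sqrt r}\le\frac{3n}{\sqrt r}.$$

Each possible collision is a conjunction of equalities between colors. So the method of conditional expectations finds, in polynomial time, a coloring with at most this many collisions.

For each collision, pick a variable at a position where the keys differ, and give it a new color of its own. This removes the collision. It creates no new one, because it only separates values. The final model has at most $2+2(K+3n/\sqrt r)=O(n/\sqrt r)$ elements.

For the last statement, take $r=\lfloor\log n\rfloor$ when $n\ge16$. ∎

### 7.2 A Lower Bound

For a lower bound of the form $n/\log^cn$, one full block is enough, but the lists must be polynomially long. Such lists can be obtained directly from Subset Sum. This NP-complete problem [8] asks, for positive integers $a_1,\dots,a_m$ and $T$, whether some of the $a_j$ sum to $T$.

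**Lemma 5.** *Given a Subset Sum instance of total bit length $s$ and an integer $\ell\ge1$, one can construct a list system in time $(s\ell)^{O(1)}$ such that:*

1. *if the instance is solvable, there is an exact set;*
2. *otherwise, every closed set meets some group in more than $\ell$ atoms.*

*Proof.* We have $m\le s$, and $T$ and all subset sums lie in $[0,2^s)$. So a non-zero difference of two of these numbers has fewer than $s$ prime divisors.

Let $\Pi$ consist of the first $2\ell^2s^2+s+2$ primes. A *modulus* is a prime of $\Pi$ or a product of two distinct ones. Besides $\top$, there is an atom $(j,\nu,y)$ for each $0\le j\le m$, modulus $\nu$ and residue $y$ modulo $\nu$. For each $j$ and each prime $p\in\Pi$, the atoms $(j,p,y)$ form a group.

For a set $A$ of atoms, write $A_{j,\nu}=\{y:(j,\nu,y)\in A\}$. We include the rules that express the following conditions:

- (a) $A_{j,\nu}\ne\emptyset$;
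- (b) $A_{0,\nu}\subseteq\{0\}$ and $A_{m,\nu}\subseteq\{T\bmod\nu\}$;
- (c) $A_{j,\nu}\subseteq A_{j-1,\nu}+\{0,a_j\}$ modulo $\nu$, for $j\ge1$;
- (d) $A_{j,p}=A_{j,pq}\bmod p$, for distinct $p,q\in\Pi$.

Condition (a) is a rule with left side $\top$. Each inclusion, including both directions of (d), says that the presence of an atom requires one of a given set of atoms, possibly empty.

The residues of the partial sums of a solution, together with $\top$, form an exact set. This proves Point 1.

For Point 2, suppose that $A$ is closed and that $|A_{j,p}|\le\ell$ for all $j$ and $p$. We show that the instance is solvable. To do so, we construct sets $Y_j$ of at most $\ell$ subset sums of $a_1,\dots,a_j$, and sets of primes $\Pi=\Pi_0\supseteq\dots\supseteq\Pi_m$, such that

$$A_{j,pq}=Y_j\bmod pq\qquad\text{for all distinct }p,q\in\Pi_j.$$

Each step will remove at most $2\ell^2s$ primes, so at least $s+2$ always remain. By (a) and (b), we can take $Y_0=\{0\}$.

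Given $Y_{j-1}$, let $Z=Y_{j-1}+\{0,a_j\}$, a set of at most $2\ell$ integers. Obtain $\Pi_j$ from $\Pi_{j-1}$ by removing the primes that divide a non-zero difference of elements of $Z$. There are at most $2\ell^2s$ of them. For $p\in\Pi_j$, reduction modulo $p$ is injective on $Z$. So the set

$$Z_p=\{y\in Z:y\bmod p\in A_{j,p}\}$$

has at most $\ell$ elements.

Let $p,q\in\Pi_j$ be distinct. By (c) and the induction hypothesis, $A_{j,pq}=Z'\bmod pq$ for some $Z'\subseteq Z$. By (d) and injectivity, $Z'=Z_p$, and likewise $Z'=Z_q$. Hence all the sets $Z_p$ with $p\in\Pi_j$ coincide, and their common value serves as $Y_j$.

By (a), $Y_m$ contains some subset sum $y$. By (b), $y-T$ is divisible by every prime of $\Pi_m$. There are more than $s$ of these, so $y=T$. ∎

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{s^\eta})$, where $s$ is the input length, there is a constant $c$ such that no polynomial-time algorithm distinguishes satisfiable simple sets $M$ with $\mu(M)\le2$ from those with $\mu(M)\ge n/\log^cn$.*

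*Proof.* By the assumption and NP-completeness, there is an $\eta\in(0,1]$ such that Subset Sum cannot be decided in time $2^{O(s^\eta)}$.

Given a large instance, let $\Lambda$ be the power of two with $s^\eta\le\Lambda<2s^\eta$. Take $\mathcal L$ from Lemma 5 with $\ell=\Lambda^2$, and take the least $d$ allowed by Lemma 2. Let every $W_\gamma$ be the matrix whose rows are all $R=2^\Lambda$ bit vectors of length $\Lambda$. The set $M=M(\mathcal L,W)$ is computable in time $2^{O(s^\eta)}$. By (3), its length satisfies $2^\Lambda\le n\le s^{c_0}2^\Lambda$ for an absolute constant $c_0$.

If the instance is solvable, Lemma 3(1) gives $\mu(M)\le2$. Otherwise, in every model some group has more than $\Lambda^2$ live atoms. By Lemma 2, some site is full. Since $\log n\ge s^\eta$, Lemma 3(2) gives

$$\mu(M)\ge2^\Lambda\ge n/s^{c_0}\ge n/(\log n)^{c_0/\eta}.$$

Put $c=c_0/\eta$, and suppose that the two cases can be distinguished in polynomial time. We could then reject the instance if $M$ is unsatisfiable, and run the distinguishing algorithm otherwise. This would decide Subset Sum in time $2^{O(s^\eta)}$. ∎

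## 8 Conclusion

Unless P = NP, the search performed by the FCC solver of [14] cannot be replaced by a polynomial-time method that always removes a constant fraction of the congruence classes. This remains true when a two-element model exists. Measured by input length, the best model size achievable in polynomial time is $\Theta(n)$ when three elements suffice, unless P = NP. It is $n/(\log n)^{\Theta(1)}$ when two suffice, unless NP has subexponential algorithms. These are worst-case bounds, and they are consistent with the good experimental results in [14].

Two quantitative questions remain. We do not know the correct exponent of the logarithm between Theorems 3 and 4. We also do not know whether the term $N/\log^cN$ in Theorem 1 can be lowered to $N^{1-\delta}$ for some $\delta>0$.
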